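\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\um}{\underline{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\begin{center}
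{\large\bf A SHORT PROOF OF THE CENTRAL LIMIT THEOREM\\[2pt]
FOR THE TEST ON SPIKES IN A\\[2pt]
GENERALIZED SPIKED MODEL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
This paper gives a short proof of the central limit theorem for the sum of an analytic function over the non-spiked sample eigenvalues, the statistic used by Jiang (2022) to test the number of spikes. We assume that $p/n\to c>0$, that the standardized entries are i.i.d.\ with tails $o(\tau^{-4})$, that no spike lies below the phase transition, and that the asymptotic variance does not vanish. The observations are inserted one at a time in place of a deterministic matrix, which turns the characteristic polynomial into an explicit product. Its logarithm yields the fluctuation, the bias and the limits of the spiked eigenvalues together, and no earlier limit theorem for random matrices is used. The original statement needs two corrections, which we justify by examples: its fourth-moment terms are wrong in general, and diverging spikes have to be left out of its centering. The corrected theorem needs no condition on the eigenvectors.

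\vspace{6pt}
\noindent{\it Key words and phrases:}
Central limit theorem; Generalized spiked model; Linear spectral statistic; Log-determinant; Martingale.
\end{quotation}

\section{Introduction}\label{Int}

We consider $n$ observations from a $p$-dimensional population with covariance matrix $\Sigma=TT^*$, where $p$ is proportional to $n$. A fixed number of eigenvalues of $\Sigma$, the spikes, lie outside the support of its limiting spectral distribution. They may lie above, below or between its components, and $\Sigma$ need not be diagonal. This extension of the model of \citet{Johnstone} was developed by \citet{BY} and \citet{JB}. To test the number of spikes, \citet{Jiang} sums a function over the sample eigenvalues that do not correspond to spikes. Theorem~1 of that paper is a central limit theorem (CLT) for this sum.

The known route to such a theorem has two ingredients. One is the CLT for the sum over all eigenvalues, proved by \citet{BS04} and extended to general fourth moments by \citet{PZ} and \citet{NY}. Its proof treats the covariance, the bias and the tightness of the resolvent process separately, and recent work such as \citet{YZ} follows the same scheme. The other is the convergence of the spiked sample eigenvalues. \citet{JB} deduce it from a four moment theorem and the exact separation theorem of \citet{BS98,BS99}. The effect of spikes on the centering was computed by \citet{WSY}, and diverging spikes were treated by \citet{LHBS} under a finite fourth moment.

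We replace both ingredients by one computation. Starting from a suitable multiple of $\Sigma$, we exchange one $n$th of it at a time for an observation. Each exchange multiplies the characteristic polynomial by an explicit factor, and the first-order drift of its logarithm cancels. This shortens the proof in three ways. First, each factor involves only the observations already inserted, so there are no future observations to average out, and the covariance solves the scalar equation $y'=y^2$. Second, the bias is the second-order term of the same expansion. Third, the error is bounded in $L^1$ at every non-real point. No tightness argument is then needed, and the absence of outliers and exact separation are the special case of locally constant test functions. We quote only the definition of the Mar\v{c}enko--Pastur law, a moment inequality for quadratic forms and the martingale CLT.

Several of the ideas are borrowed. Adding rank-one terms successively and following characteristics goes back to \citet{MP}. In continuous time, characteristics are used for local laws and CLTs by \citet{HL}, and for local laws by \citet{SW} and \citet{MM}. The passage from log-determinants to linear statistics is that of \citet{Girko}. Almost analytic extensions are due to Dyn'kin \citep[see][]{Dynkin}, and \citet{NY} apply them to this CLT. Locating eigenvalues with locally constant test functions is the device of \citet{HT} and \citet{HST}. Our contribution is to carry the discrete exchange to second order for the log-determinant, and to obtain the whole theorem from it.

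The theorem of \citet{Jiang} is false as printed, so what we prove is a corrected form. Its fourth-moment terms have to be replaced by those of \citet{NY}, and its centering has to be adjusted if a spike diverges. We keep the statistic and the tail condition, which allows an infinite fourth moment, and we drop the assumptions on the eigenvectors.

Section~\ref{Sec2} states the theorem and gives the examples that force the corrections. Section~\ref{Sec3} recovers the limiting mean and variance in their familiar form, and Section~\ref{Sec4} concludes. The theorem is proved in the Appendix.

\section{CLT for the test on spikes in a generalized spiked model}\label{Sec2}

Let $X=(x_{ij})=(x_1,\dots,x_n)$ be a $p\times n$ matrix of i.i.d.\ entries with mean $0$ and variance $1$, and let $T$ be a deterministic $p\times p$ matrix. In the real case, $X$ and $T$ are real and $q=1$. In the complex case, $\E x_{11}^2=0$ and $q=0$. Put
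\[
\Sigma=TT^*,\qquad R=T^*T,\qquad S=n^{-1}TXX^*T^*.
\]
The eigenvalues of $\Sigma$ are $t_1\ge\dots\ge t_p$, and those of $S$ are $l_1\ge\dots\ge l_p$. The empirical distribution $H_n$ of the $t_j$ converges weakly to a probability measure $H$. The spikes $\alpha_1,\dots,\alpha_K$ may depend on $n$. They have fixed multiplicities $m_k$ and sets of ranks $\cJ_k$, and the $t_j$ with $j\notin\cJ=\bigcup_k\cJ_k$ are uniformly bounded. The test statistic is
\[
Y_f=\sum_{j\notin\cJ}f(l_j).
\]

With $c_n=p/n\to c$, define
\[
\phi(u)=u\Big\{1+c\int\frac{t}{u-t}\,\md H(t)\Big\},\qquad\text{so that}\qquad
\phi'(u)=1-c\int\frac{t^2}{(u-t)^2}\,\md H(t),
\]
and define $\phi_n$ likewise from $c_n$ and $H_n$. The Mar\v{c}enko--Pastur law $F_n=F^{c_n,H_n}$ is characterized as follows \citep{MP,SB}. Both $F_n$ and $\underline F_n=(1-c_n)\delta_0+c_nF_n$ are compactly supported probability measures on $[0,\infty)$. If $\um_n(z)=\int(x-z)^{-1}\md\underline F_n(x)$ and $z$ lies in the upper half-plane $\C^+$, then
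\begin{equation}\label{MPeq}
u=u(z)=-1/\um_n(z)\quad\text{is the unique solution in $\C^+$ of}\quad\phi_n(u)=z.
\end{equation}
The same holds for $F^{c,H}$, $\um$ and $\phi$. We make three assumptions.

\begin{description}
\item[Assumption (a):] $c_n\to c\in(0,\infty)$, and $\tau^4\mathrm P(|x_{11}|>\tau)\to0$ as $\tau\to\infty$.
\item[Assumption (s):] Each spike either tends to infinity or converges to a point $\alpha\notin\supp H$ with $\phi'(\alpha)\ge0$. We write $r$ for the total multiplicity of the diverging spikes.
\item[Assumption (f):] The function $f$ is real on the real axis and analytic near a compact set $\cK\subset\R$ such that $pF_n(\cK)=p-r$ for all large $n$.
\end{description}

Let $\kappa_n=\E|x_{11}|^4\one(|x_{11}|\le\sqrt n)-2-q$ and $A(z)=R\{R-u(z)I\}^{-1}$. Set
\begin{gather*}
a(z_1,z_2)=\frac1n\tr A(z_1)A(z_2),\qquad
a^\circ(z_1,z_2)=\frac1n\sum_{i=1}^pA_{ii}(z_1)A_{ii}(z_2),\\
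\cM(z)=\frac q2\log\{1-a(z,z)\}-\frac{\kappa_n}2a^\circ(z,z),\qquad
\cV=-(1+q)\log(1-a)+\kappa_na^\circ .
\end{gather*}
All logarithms are principal.

\begin{theorem}\label{Th1}
Suppose that Assumptions (a), (s) and (f) hold. Let
\begin{align*}
b_n&=p\int_{\cK}f\,\md F_n-\sum_{k:\ \alpha_k\text{ bounded}}m_kf\{\phi(\alpha_k)\},\\
\mu_n&=-\frac1{2\pi i}\oint f'(z)\cM(z)\,\md z,\\
\nu_n&=-\frac1{4\pi^2}\oint\!\!\oint f'(z_1)f'(z_2)\cV(z_1,z_2)\,\md z_1\md z_2,
\end{align*}
where the contours are positively oriented boundaries of small neighborhoods of $\cK$. If $\liminf\nu_n>0$, then
\[
\nu_n^{-1/2}(Y_f-b_n-\mu_n)\Rightarrow\mathcal N(0,1).
\]
\end{theorem}

\begin{remark}
Assumption (a) is that of \citet{Jiang}, whose Assumptions (b) and (b*) are not needed. The other two make explicit what that theorem presupposes. Its model comes from \citet{JB}, who require $\phi'(\alpha_k)>0$. For $r=0$, Assumption (f) says that $f$ is analytic on a fixed neighborhood of the support of the centering law $F_n$. When the non-spiked eigenvalues approach $\supp H$, the description of supports in \citet{SC} shows that $\cK$ can be any compact neighborhood of $\supp F^{c,H}$ together with the finite limits of the $\phi(\alpha_k)$.
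\end{remark}

\begin{remark}
For $r=0$, $b_n$ is exactly the centering of \citet{Jiang}. The parts of $\mu_n$ and $\nu_n$ without $\kappa_n$ converge to the corresponding terms there; see Section~\ref{Sec3}. The remaining terms there carry a coefficient $\beta$. Under (b) it is $\lim\kappa_n\sum_i|v_i|^4$, where $v$ is a spiked unit eigenvector of $R$, and under (b*) it is $0$. Examples~\ref{eg1} and~\ref{eg2} show that both the form of these terms and their coefficient have to change.
\end{remark}

\begin{example}\label{eg1}
Let $r=0$ and $f(x)=x$. Since $A(z)=-R/z+O(z^{-2})$ at infinity,
\[
\mu_n=0,\qquad\nu_n=\frac{1+q}n\tr R^2+\frac{\kappa_n}n\sum_iR_{ii}^2 .
\]
If $T$ is diagonal and $\kappa_n\to\kappa<\infty$, the last term tends to $\kappa c\int t^2\md H$, in agreement with the exact variance of $\tr S$. The printed formula gives $\kappa c(\int t\,\md H)^2$ instead.
\end{example}

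\begin{example}\label{eg2}
Take real entries with $\kappa=\E x_{11}^4-3$ finite and nonzero, and let $f(x)=x$. Let $T=R^{1/2}$ with $R=I+(\alpha-1)vv^*$, $v=p^{-1/2}(1,\dots,1)^*$ and $\alpha>1+\sqrt c$. Both (b) and (b*) hold with $\beta=0$, so the printed variance is $2c$. But $l_1\to\phi(\alpha)$ in probability, and therefore
\[
Y_f-b_n=\tr S-\tr\Sigma+o_P(1)=\frac1n\sum_{i,j}(x_{ij}^2-1)+o_P(1)\Rightarrow\mathcal N\{0,(2+\kappa)c\}.
\]
\end{example}

\begin{example}\label{eg3}
Take Gaussian entries and a single spike $\alpha$, with all other $t_j$ equal to $1$. If $c>1$ and $0<\alpha<1$, then $\phi'(\alpha)<0$, and $l_p=0$ although $\phi(\alpha)<0$. For $f(x)=x$ the centering is then off by a nonzero constant, so the sign condition in (s) cannot be dropped. If instead $\alpha=n^2$ and $f(x)=x^2$, the printed centering is $\tr\Sigma^2+(\tr\Sigma)^2/n-\phi(\alpha)^2\sim n^3$, whereas $Y_f=O_P(n)$. This is why $b_n$ omits both a diverging spike and the mass of $F_n$ that escapes with it.
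\end{example}

\section{Application to the limiting mean and variance}\label{Sec3}

In general $a^\circ$ depends on the eigenvectors of $R$ and need not converge. In the following cases it does not affect the limit, or can be replaced by $a$. Write $\um_i=\um(z_i)$ for $i=1,2$, and $\Phi_k(z)=c\int\um^kt^k(1+t\um)^{-k}\md H(t)$.

\begin{corollary}\label{Cor}
Suppose that Assumptions (a), (s) and (f) hold and that $\kappa=\E|x_{11}|^4-2-q$ is finite. Suppose also that $\kappa=0$, or $R$ is diagonal, or $H$ is a point mass. Then $\mu_n$ and $\nu_n$ converge to
\begin{align*}
\mu&=-\frac1{2\pi i}\oint f(z)\Big\{\frac{q\Phi_3}{(1-\Phi_2)^2}+\frac{\kappa\Phi_3}{1-\Phi_2}\Big\}\md z,\\
\nu&=-\frac1{4\pi^2}\oint\!\!\oint f(z_1)f(z_2)\Big\{\frac{1+q}{(\um_1-\um_2)^2}
+\int\frac{\kappa c\,t^2\,\md H(t)}{(1+t\um_1)^2(1+t\um_2)^2}\Big\}\md\um_1\md\um_2,
\end{align*}
where the contours are nested, disjoint and avoid $0$. If $\nu>0$, then $\nu^{-1/2}(Y_f-b_n-\mu)\Rightarrow\mathcal N(0,1)$.
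\end{corollary}

These are the formulas of \citet{Jiang} when $\kappa=0$. They are also those formulas when $H=\delta_1$, provided $\beta$ is read as $\kappa$.

\begin{proof}
Fix $z\in\C^+$. By \eqref{ids} and \eqref{detbounds} below, $u(z)$ stays in a compact subset of $\C^+$. Its limit points solve $\phi(u)=z$, so $\um_n\to\um$. Hence, off the real axis,
\[
a\to a_\infty=c\int\frac{t^2\um_1\um_2\,\md H(t)}{(1+t\um_1)(1+t\um_2)}
=1-\frac{(z_1-z_2)\um_1\um_2}{\um_1-\um_2}.
\]
If $R$ is diagonal, then $a^\circ=a$. If $H$ is a point mass, then $A(z)$ is within $o(\sqrt n)$ of a multiple of $I$ in Frobenius norm, so $a^\circ-a\to0$. By Lemma~\ref{L1}(iii) and Vitali's theorem, these limits are uniform on the contours. The mean value argument in that lemma also gives $|a_\infty|<1$ there. Now integrate by parts, using $\um'=\um^2/(1-\Phi_2)$ and
\[
\frac{\md}{\md z}a_\infty(z,z)=\frac{2\Phi_3}{1-\Phi_2},\qquad
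-\partial_{z_1}\partial_{z_2}\log(1-a_\infty)=\frac{\um_1'\um_2'}{(\um_1-\um_2)^2}-\frac1{(z_1-z_2)^2}.
\]
The last term contributes nothing, by Cauchy's theorem on the inner contour.
\end{proof}

\section{Conclusion}\label{Sec4}

Under Assumptions (a), (s) and (f), and with a non-vanishing variance, the corrected CLT for the test on spikes follows from one product formula for the characteristic polynomial. The limits of the spiked eigenvalues come out of the same formula. For the test itself, the correction means that the kurtosis of the entries has to be taken into account even when the spiked eigenvectors are delocalized.

\appendix
\section{Appendix: proof of Theorem~\ref{Th1}}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the operator, Frobenius and $L^2(\mathrm P)$ norms, and $\E_j$ for the expectation given $x_1,\dots,x_j$. Two standard facts are quoted.

\begin{description}
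\item[(F1)] \citep[Lemma 2.7]{BS98}. For a deterministic matrix $B$ and $k\ge2$,
\[
\E|x_1^*Bx_1-\tr B|^k\le C_k\big\{(\E|x_{11}|^4\tr BB^*)^{k/2}+\E|x_{11}|^{2k}\tr(BB^*)^{k/2}\big\}.
\]
\item[(F2)] \citep[Corollary 3.1 and the remarks after it]{HH}. Suppose an array of real martingale differences satisfies $\sum_j\E|\xi_j|^3\to0$ and $\sum_j\E_{j-1}\xi_j^2\to s^2$ in probability, for a constant $s\ge0$. Then $\sum_j\xi_j\Rightarrow\mathcal N(0,s^2)$.
\end{description}

Before Section~\ref{A6}, we use Assumption (s) only through two consequences: $t_{r+1}$ is bounded, and $t_r\to\infty$ if $r>0$.

\subsection{The centering law}

For $z\in\C^+$ put $\rho=z/u=-z\um_n(z)$. Equation \eqref{MPeq} and its imaginary part give
\begin{equation}\label{ids}
\frac1n\tr A=1-\rho,\qquad a(z,\bar z)=\frac1n\|A\|_F^2=1-\frac{\im z}{\im u}.
\end{equation}
Since $\rho=1-\int x(x-z)^{-1}\md\underline F_n$, we have $\im\rho\le0$. As $u\in\C^+$, this gives $\arg z-\pi<\arg\rho\le0$. The next lemma is classical; compare \citet{HLN} for (i), and \citet{SC} and \citet{BS99} for (ii).

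\begin{lemma}\label{L1}
{\rm(i)} For $z\in\C^+$,
\[
p\int\log(x-z)\,\md F_n(x)=\sum_i\log(\rho t_i-z)-n\log\rho+n(\rho-1).
\]
{\rm(ii)} Let $J\subset(0,\infty)$ be an open interval that contains no $t_i$ and on which $\phi_n'>0$. Then $F_n\{\phi_n(J)\}=0$, and $pF_n\{(\phi_n(v),\infty)\}=\#\{i:t_i>v\}$ for $v\in J$.

\noindent{\rm(iii)} The function $A$ is holomorphic off $\supp F_n$, and $|a|<1$ and $|a^\circ|<1$ there.
\end{lemma}

\begin{proof}
(i) The partial derivative of the right side in $\rho$ is $(\tr A-n+n\rho)/\rho=0$. Its total derivative in $z$ is therefore $(p-\tr A)/z=(p-n)/z-n\um_n$, which is the derivative of the left side. Both sides are $p\log(-z)+o(1)$ as $z\to i\infty$.

(ii) Since $t/(t-v)\le t^2/(t-v)^2$ for $t\ge0$, we have $\phi_n(v)/v\ge\phi_n'(v)>0$. For small $\eta>0$, the point $z=\phi_n(v+i\eta)$ lies in $\C^+$, so $u(z)=v+i\eta$. As $\eta\downarrow0$, $\rho$ tends to $\phi_n(v)/v>0$. Hence the argument of $\rho t_i-z=\rho(t_i-u)$ tends to $-\pi\one(t_i<v)$. Taking imaginary parts in (i) gives $pF_n\{[0,\phi_n(v))\}=\#\{i:t_i<v\}$ whenever $\phi_n(v)$ is not an atom. The right side is constant on $J$, and both claims follow.

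(iii) The function $A$ is meromorphic off $\supp F_n$, and \eqref{ids} excludes poles. The subharmonic function $n^{-1}\|A\|_F^2$ is less than $1$ off the real axis. By the mean value inequality it is less than $1$ at the real points too. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Choose $v_0>\sup_nt_{r+1}$ so that $n^{-1}\sum_{i>r}t_i^2/(v_0-t_i)^2\le1/2$. On bounded subintervals of $(v_0,\infty)$, the diverging spikes contribute $O(1/n)$ to $\phi_n$ and $\phi_n'$. So $\phi_n\to\phi$ there, and (ii) applies for large $n$. Since $\phi(v)\to\infty$ as $v\to\infty$, every sufficiently large constant $L$ satisfies
\begin{equation}\label{mass}
pF_n([0,L])=p-r\quad\text{for all large }n.
\end{equation}
In particular, within any fixed disc, $\supp F_n$ is eventually contained in $\cK$.

From now on $z$ and $z'$ are non-real points of a fixed disc. The symbol $\Lambda$ denotes a bound $C\eta^{-k}$, where $\eta$ is $|\im z|$, or $\min(|\im z|,|\im z'|)$ if both points occur. Here $k$ is an absolute constant, $C$ does not depend on $n,j,z,z'$, and both may change from line to line. By \eqref{mass}, $|\im z|/C\le|\um_n(z)|\le1/|\im z|$. Together with \eqref{ids}, this gives
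\begin{equation}\label{detbounds}
|u|,\quad|\rho|,\quad|\rho|^{-1},\quad\{1-|a(z,z')|\}^{-1}\ \le\ \Lambda .
\end{equation}
We write $Z\approx Z'$ if $\E|Z-Z'|\le e^\Lambda o(1)$, where $o(1)$ depends only on $n$.

\subsection{Truncation}

Let $\hat x_{ij}=x_{ij}\one(|x_{ij}|\le\sqrt n)$, with variance $\sigma_n^2$. The tail condition gives
\begin{equation}\label{trunc}
\mathrm P(\hat X\ne X)\to0,\qquad\E\hat x_{11}=o(n^{-3/2}),\qquad\sigma_n=1+o(n^{-1}).
\end{equation}
We replace $x_{ij}$ by $(\hat x_{ij}-\E\hat x_{ij})/\sigma_n$, keeping the notation and the value of $\kappa_n$. This is undone at the end of Section~\ref{A6}. With $\ell=\log n$, integration of the tail shows that the new entries satisfy
\[
\E x_{11}^2=q+o(1),\quad\E|x_{11}|^4=\kappa_n+2+q+o(1)=O(\ell),\quad\E|x_{11}|^{2k}=o(n^{k-2})\quad(k=3,4).
\]
Put $\eps_j(B)=n^{-1}(x_j^*Bx_j-\tr B)$. By (F1),
\begin{equation}\label{qf}
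\E|\eps_j(B)|^2\le C\ell n^{-2}\|B\|_F^2,\qquad\E|\eps_j(B)|^k\le o(n^{-1})\|B\|^k\quad(k=3,4).
\end{equation}
Expanding the product, with $B'$ symmetric in the real case, gives
\begin{equation}\label{cov}
n\E\,\eps_j(B)\eps_j(B')=\frac{1+q}n\tr BB'+\frac{\kappa_n}n\sum_iB_{ii}B'_{ii}+o(1)\|B\|\|B'\|.
\end{equation}

\subsection{The product formula}

Let $y_j=Tx_j$ and $S_j=n^{-1}\sum_{i\le j}y_iy_i^*$. We pass from $Q_0=\rho\Sigma-zI$ to $Q_n=S-zI$ through
\[
Q_j=S_j+(1-j/n)\rho\Sigma-zI,\qquad\tilde Q_j=Q_{j-1}-\rho\Sigma/n=Q_j-y_jy_j^*/n .
\]
These matrices are invertible, because their imaginary parts are definite. Define
\begin{gather*}
A_j=\rho T^*Q_j^{-1}T,\qquad B_j=\rho T^*\tilde Q_j^{-1}T,\\
\eps_j=\eps_j(B_j),\qquad\gamma_j=n^{-1}\tr(B_j-A),\qquad w_j=\eps_j+\gamma_j .
\end{gather*}
Then $A_0=A$. The matrix $B_j$ depends only on $x_1,\dots,x_{j-1}$, so the $\eps_j$ are martingale differences. In the real case $B_j$ is symmetric. Replacing $z$ by $\bar z$ replaces each of these quantities by its adjoint.

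By \eqref{ids}, $\rho(1+y_j^*\tilde Q_j^{-1}y_j/n)=1+w_j$. Thus $\det Q_j=\rho^{-1}(1+w_j)\det\tilde Q_j$, while $\det Q_{j-1}=\det(I+B_j/n)\det\tilde Q_j$. Multiplying the ratios gives
\begin{equation}\label{product}
\det(S-zI)=\rho^{-n}\det(\rho\Sigma-zI)\prod_{j=1}^n\frac{1+w_j}{\det(I+B_j/n)} .
\end{equation}
The resolvent identity and the Sherman--Morrison formula give
\begin{equation}\label{step}
B_j-A_{j-1}=\frac1nB_jA_{j-1},\qquad A_j-B_j=-\frac{B_jx_jx_j^*B_j}{n(1+w_j)} .
\end{equation}

We claim that
\begin{equation}\label{bounds}
\|A_{j-1}\|,\quad\|B_j\|,\quad\|A_j\|,\quad|1+w_j|^{-1}\ \le\ \Lambda
\end{equation}
whenever
\begin{equation}\label{dom}
\Sigma\le C\{S_{j-1}+(1-j/n)\Sigma+I\}.
\end{equation}
Take $z\in\C^+$. The numbers $1$, $\rho$ and $-z$ lie in the sector of arguments $[\arg z-\pi,0]$. In this sector, the modulus of a sum is at least $\sin(\frac12\arg z)\ge1/\Lambda$ times the sum of the moduli. Let $Q$ be one of $Q_{j-1},\tilde Q_j,Q_j$, and let $v=Q^{-1}Tx$. By \eqref{detbounds} and \eqref{dom},
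\[
\|T^*v\|^2=v^*\Sigma v\le\Lambda|v^*Qv|\le\Lambda\|T^*v\|\|x\|,
\]
which bounds the three matrices. Also, $x^*T^*Q^{-1}Tx$ is the conjugate of $v^*Qv$, which lies in the sector. Hence $|1+w_j|\ge|\rho|/\Lambda$, and the claim follows.

If $r=0$, then \eqref{dom} always holds. We assume $r=0$ until the second half of the proof of Proposition~\ref{P1}. In the estimates, the boundedness of $\Sigma$ enters only through \eqref{dom}.

\subsection{Expansion of the log-determinant}

A prime on $A_j$, $B_j$, $\eps_j$ or $w_j$ means evaluation at $z'$, and $a=a(z,z')$.

\begin{lemma}\label{L2}
For all $i$ and $j$,
\[
\|\gamma_j\|_2\le\frac{e^\Lambda\ell}n,\qquad
\|(B_j-A)_{ii}\|_2\le\frac{e^\Lambda\ell}{\sqrt n},\qquad
\frac1n\tr B_jB_j'\approx\frac a{1-ja/n}.
\]
\end{lemma}

\begin{proof}
Let $G$ be a matrix that depends only on $x_1,\dots,x_{j-1}$, with $\|G\|_F\le\sqrt p$. Put $\tau=n^{-1}\tr B_jGB_j$ and $\zeta=\eps_j(\tau B_j-B_jGB_j)$. Then $|\tau|\le\Lambda$, $\E_{j-1}\zeta=0$ and $\E_{j-1}|\zeta|^2\le\Lambda\ell/n$. By \eqref{step}, $\|B_j-A_{j-1}\|\le\Lambda/n$ and
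\[
Z_j:=\tr G(A_j-A_{j-1})=\tau-\frac{\tau+\eps_j(B_jGB_j)}{1+w_j}+O\Big(\frac\Lambda n\Big)
=\frac{\zeta+\tau\gamma_j}{1+w_j}+O\Big(\frac\Lambda n\Big).
\]
To bound the conditional mean, write $\zeta/(1+w_j)=\zeta-\zeta w_j/(1+w_j)$ and use the Cauchy--Schwarz inequality. We obtain
\begin{equation}\label{onestep}
\E_{j-1}|Z_j|^2\le\Lambda(\ell/n+|\gamma_j|^2),\qquad|\E_{j-1}Z_j|\le\Lambda(\ell/n+|\gamma_j|).
\end{equation}
For deterministic $G$, sum the martingale parts by orthogonality and the conditional means by the triangle inequality. This gives
\[
\|\tr G(B_j-A)\|_2\le\Lambda\Big(\ell+\sum_{i<j}\|\gamma_i\|_2\Big).
\]
For $G=I$ the left side is $n\|\gamma_j\|_2$, and the discrete Gronwall inequality gives the first bound. The second follows by taking for $G$ the matrix whose only nonzero entry is $G_{ii}=\sqrt p$.

For the third, let $a_j=n^{-1}\tr A_jA_j'$, so that $a_0=a$ and $|a_j|\le\Lambda$. We have
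\begin{align*}
n(a_j-a_{j-1})={}&\tr A_{j-1}'(A_j-A_{j-1})+\tr A_{j-1}(A_j'-A_{j-1}')\\
&+\tr(A_j-A_{j-1})(A_j'-A_{j-1}').
\end{align*}
The first two terms are $\approx0$ by \eqref{onestep}. By \eqref{step}, and because $A_j-B_j$ has rank at most one and norm at most $\Lambda$, the last term equals
\[
\frac{(x_j^*B_jB_j'x_j/n)(x_j^*B_j'B_jx_j/n)}{(1+w_j)(1+w_j')}+O\Big(\frac\Lambda n\Big).
\]
In $L^2$, each factor in the numerator is within $e^\Lambda o(1)$ of $a_{j-1}$, and $w_j$ and $w_j'$ are within $e^\Lambda o(1)$ of $0$. Hence
\[
n(a_j-a_{j-1})\approx a_{j-1}^2 .
\]
It follows that $s_j=(1-ja/n)a_j-a$ satisfies $s_0=0$ and $n(s_j-s_{j-1})\approx a_{j-1}s_{j-1}$. Gronwall's inequality gives $s_j\approx0$. To finish, use \eqref{detbounds} and $n^{-1}\tr B_jB_j'=a_j+O(\Lambda/n)$.
\end{proof}

\begin{lemma}\label{L3}
Let $\cL(z)=\log|\det(S-zI)|-p\int\log|x-z|\,\md F_n(x)$. Then
\[
\sum_j\E_{j-1}\eps_j\eps_j'\approx\cV(z,z'),\qquad
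\cL(z)\approx\re\Big\{\sum_j\eps_j+\cM(z)\Big\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{L2},
\begin{equation}\label{riemann}
\frac1{n^2}\sum_j\tr B_jB_j'\approx\int_0^1\frac{a\,\md s}{1-sa}=-\log(1-a).
\end{equation}
Since $\kappa_n=O(\ell)$, that lemma also gives $\kappa_nn^{-1}\sum_i(B_j)_{ii}(B_j')_{ii}\approx\kappa_na^\circ$. The first claim now follows from \eqref{cov}.

By \eqref{product} and Lemma~\ref{L1}(i),
\[
\cL(z)=\sum_j\big\{\log|1+w_j|-\log|\det(I+B_j/n)|+\re(1-\rho)\big\}.
\]
For every complex $w\ne-1$,
\[
\big|\log|1+w|-\re(w-w^2/2)\big|\le C|w|^3(1+|1+w|^{-1}).
\]
Apply this to $w_j$ and to the eigenvalues of $B_j/n$, noting that $(I+B_j/n)^{-1}=I-A_{j-1}/n$ has norm at most $\Lambda$. Since $n^{-1}\tr B_j=\gamma_j+1-\rho$, all the first-order terms except $\eps_j$ cancel:
\[
\cL(z)=\re\sum_j\Big(\eps_j-\frac{w_j^2}2+\frac{\tr B_j^2}{2n^2}\Big)+O\Big(\Lambda\sum_j|w_j|^3+\frac\Lambda n\Big).
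\]
By \eqref{qf}, Lemma~\ref{L2} and $|\gamma_j|\le\Lambda$, the remainder is $\approx0$ and $\sum_jw_j^2\approx\sum_j\eps_j^2$. The fourth moment bound in \eqref{qf} and orthogonality give $\sum_j\eps_j^2\approx\sum_j\E_{j-1}\eps_j^2$. By the first claim and \eqref{riemann}, the sum of the second-order terms is therefore
\[
\approx-\tfrac12\cV(z,z)-\tfrac12\log\{1-a(z,z)\}=\cM(z).\qedhere
\]
\end{proof}

\subsection{From the log-determinant to the eigenvalues}

The factor $e^\Lambda$ grows near the real axis. We absorb it by extending $f$ so that its Laplacian decays faster.

\begin{lemma}\label{L4}
Let $k\ge1$ be an integer and let $O\subset\R$ be a small neighborhood of $\cK$. There is a real function $g\in C_c^\infty(\C)$ such that
\[
g(\bar z)=g(z),\qquad g=\re f\ \text{ near }\cK,\qquad|\Delta g(z)|\le C\exp(-|\im z|^{-k}).
\]
On the real axis, $g=\chi f$ with $0\le\chi\le\one_O$.
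\end{lemma}

\begin{proof}
Take an even function $\omega\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and let $N=k+1$. Put $\psi(z)=\omega(N\arg z)\exp(-z^{-N})$, with $\psi(0)=0$. On its support, $\re z^{-N}\ge|z|^{-N}/2$. So $\psi$ is smooth, positive on $(0,\infty)$ and zero for $\re z\le0$. On the support of $\bar\partial\psi$ we have $|z|\le C|\im z|$. Hence $\bar\partial\psi$ and its first derivatives are $O\{\exp(-|\im z|^{-k})\}$ on bounded sets.

For real $s<s'$, the quotient $\psi(z-s)/\{\psi(z-s)+\psi(s'-z)\}$ inherits this property near the real axis. It equals $0$ for $\re z\le s$ and $1$ for $\re z\ge s'$, and it lies in $[0,1]$ for real $z$. A finite sum of differences of such steps gives a function $\chi$ that equals $1$ near $\cK$ and satisfies $0\le\chi\le\one_O$ on $\R$. Take $g=\omega(\im z/\eta_0)\re(\chi f)$ with $\eta_0$ small, and use $\Delta(\chi f)=4\partial(f\bar\partial\chi)$.
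\end{proof}

\begin{proposition}\label{P1}
For the truncated entries, under Assumptions (a) and (f), $\max_{j>r}\operatorname{dist}(l_j,\cK)\to0$ in probability, and
\begin{equation}\label{LSS}
\sum_{j>r}f(l_j)-p\int_\cK f\,\md F_n=\mu_n+\sum_j\xi_j+o_P(1).
\end{equation}
Here the $\xi_j$ are real martingale differences with $\sum_j\E_{j-1}\xi_j^2=\nu_n+o_P(1)$ and $\sum_j\E|\xi_j|^3\to0$. If $f$ is locally constant near $\cK$, the right side of \eqref{LSS} is $o_P(1)$.
\end{proposition}

\begin{proof}
\emph{Bounded spikes.} Take $g$ from Lemma~\ref{L4}, with $k$ so large that $e^\Lambda|\Delta g|$ is bounded. Write $\langle h\rangle=(2\pi)^{-1}\int_\C h\,\Delta g$. Near $\cK$ we have $\Delta g=0$ and $2\partial g=f'$. So for $h$ holomorphic off $\cK$, Stokes' formula gives
\[
\langle h\rangle=\frac1\pi\int_{\C\setminus\cK}\bar\partial(2h\,\partial g)=-\frac1{2\pi i}\oint f'(z)h(z)\,\md z .
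\]
By Lemma~\ref{L1}(iii), $\langle\cM\rangle=\mu_n$, and applying $\langle\cdot\rangle$ in both variables of $\cV$ gives $\nu_n$.

Let $\xi_j=\langle\eps_j\rangle$. By conjugation symmetry, $\xi_j$ and $\mu_n$ are real. By \eqref{qf} and Minkowski's inequality, $\E|\xi_j|^3=o(1/n)$. Since $g(x)=\langle\log|x-\cdot|\rangle$, integrating the two relations of Lemma~\ref{L3} gives $\sum_j\E_{j-1}\xi_j^2=\nu_n+o_P(1)$ and
\begin{equation}\label{gLSS}
\sum_jg(l_j)-p\int_\cK f\,\md F_n=\langle\cL\rangle=\mu_n+\sum_j\xi_j+o_P(1).
\end{equation}
If $f$ is locally constant, then $\mu_n=\nu_n=0$, and the right side is $o_P(1)$ by (F2). For $f=1$ this says that $\sum_{j>r}\{1-\chi(l_j)\}\to0$ in probability. Thus all $l_j$ with $j>r$ lie in $O$ with probability tending to one, and $O$ is arbitrary. Consequently, for general $f$, we may replace $g(l_j)$ by $f(l_j)$ in \eqref{gLSS}.

Taking $T=I$ and $\cK=[0,L]$, we also obtain
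\begin{equation}\label{norm}
\mathrm P(\|X\|^2\le Cn)\to1 .
\end{equation}

\emph{Diverging spikes.} Let $n_0=\lfloor n/2\rfloor$. For $j\le n_0$, \eqref{dom} holds with $C=2$. For $j>n_0$, it holds on the event $\Omega=\{\Sigma\le C(S_{n_0}+I)\}$. We first show that $\mathrm P(\Omega)\to1$ for a large constant $C$.

Let $X_0$ consist of the first $n_0$ columns of $X$, and let $\Pi$ be the projection onto the top $r$ eigenvectors of $R$. By \eqref{qf} applied to matrices of rank one, $\|\Pi X_0X_0^*\Pi/n-\Pi/2\|\to0$ in probability. Also $\|(I-\Pi)T^*\|^2=t_{r+1}$ is bounded. By \eqref{norm}, with probability tending to one, every vector $v$ therefore satisfies
\[
\tfrac12\|\Pi T^*v\|\le n^{-1/2}\|X_0^*\Pi T^*v\|\le(v^*S_{n_0}v)^{1/2}+C\|v\| .
\]
Since $v^*\Sigma v\le\|\Pi T^*v\|^2+t_{r+1}\|v\|^2$, this implies $\Omega$.

Now stop the process at time $n_0$ if $\Omega$ fails. That is, multiply the $j$th increment in every sum above by $\iota_j$, where $\iota_j=1$ for $j\le n_0$ and $\iota_j=\one_\Omega$ for $j>n_0$. The factor $\iota_j$ is nonincreasing in $j$ and depends only on $x_1,\dots,x_{j-1}$, and \eqref{bounds} holds whenever $\iota_j=1$. Martingale differences therefore remain martingale differences. The same proofs give Lemma~\ref{L2} with its errors multiplied by $\iota_j$, and Lemma~\ref{L3} with its errors multiplied by $\one_\Omega$.

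By \eqref{mass}, the part of $F_n$ outside $\cK$ eventually misses a disc containing $\supp g$. So \eqref{gLSS} holds with $\xi_j=\langle\iota_j\eps_j\rangle$. On $\Omega$ we have $l_r\ge t_r/C-1\to\infty$, so $g(l_j)=0$ for $j\le r$. The argument after \eqref{gLSS} is then unchanged.
\end{proof}

\subsection{The spiked eigenvalues and completion of the proof}\label{A6}

Let $j=j(n)\in\cJ$ be a rank with $t_j\to\alpha<\infty$. We claim that $l_j\to\phi(\alpha)$ in probability. If $\alpha=0$, this follows from $l_j\le t_j\|X\|^2/n$ and \eqref{norm}.

If $\alpha>0$, fix $\theta>1$. In the singular value decomposition of $T$, multiply $t_i$ by $\theta$ for $i<j$ and divide it by $\theta$ for $i>j$. Mark the new model by a superscript $\theta$. The nonzero eigenvalues of $S$ are those of $X^*RX/n$, so
\[
\theta^{-1}l_j\le l_j^\theta\le\theta l_j .
\]
In the new model, $t_j$ is the only population eigenvalue in a fixed neighborhood of $\alpha$. The change strictly decreases $t^2/(t-\alpha)^2$ for every $t>0$ in $\supp H$. Hence $(\phi^\theta)'(\alpha)>0$ by Assumption (s); if $H=\delta_0$, this derivative is $1$.

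For small $\eta>0$, $\phi_n^\theta$ converges to $\phi^\theta$, together with its derivative, uniformly near $\alpha\pm\eta$. By Lemma~\ref{L1}(ii), fixed neighborhoods of $x_\pm=\phi^\theta(\alpha\pm\eta)$ eventually carry no mass of $F_n^\theta$, and
\[
pF_n^\theta\{(x_+,\infty)\}=j-1,\qquad pF_n^\theta\{(x_-,\infty)\}=j .
\]
Apply Proposition~\ref{P1} to the new model with the test functions $\one_{(x_\pm,\infty)}$, taking for the compact set $[0,L]$ minus these neighborhoods. The left side of \eqref{LSS} is an integer and is $o_P(1)$, so it vanishes with probability tending to one. In that case $x_-<l_j^\theta\le x_+$. Letting $\eta\downarrow0$ and then $\theta\downarrow1$ proves the claim.

Return to the given $T$, $f$ and $\cK$. The first part of Proposition~\ref{P1} now shows that $\phi(\alpha)\in\cK$. Thus $f(l_j)-f\{\phi(\alpha_k)\}\to0$ in probability for $j\in\cJ_k$ and each bounded spike $\alpha_k$. Subtracting these finitely many terms from \eqref{LSS} gives
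\[
Y_f-b_n-\mu_n=\sum_j\xi_j+o_P(1).
\]
Applying (F2) to $\xi_j/\sqrt{\nu_n}$ proves the theorem for the truncated and standardized entries.

It remains to undo the truncation. By \eqref{trunc}, $n^{-1/2}\|\hat X-\sigma_nX\|=o(1/n)$. Also $\Sigma\le C(S+I)$, always if $r=0$ and on $\Omega$ otherwise. So the sample covariance matrix $\hat S$ of $T\hat X$ satisfies
\[
\big|(v^*\hat Sv)^{1/2}-(v^*Sv)^{1/2}\big|\le o(1/n)\{v^*(S+I)v\}^{1/2}
\]
uniformly in $v$. By the min-max principle, its eigenvalues satisfy $1+\hat l_j=(1+l_j)\{1+o(1/n)\}$ uniformly in $j$. Since $f$ is Lipschitz near $\cK$, the statistic changes by $o_P(1)$. Finally, $\hat S$ is the original sample covariance matrix with probability tending to one. This proves Theorem~\ref{Th1}.\qed

\end{document}
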